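# Monotonicity Approach for Bounding the Wealth of Successive Constant Rebalanced Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The successive constant rebalanced portfolio invests in each period according to the constant portfolio that has done best so far. Gaivoronski and Stella [4] proved that its wealth after $n$ periods is at least $C(n-1)^{-2K^2/\delta}$ times that of the best constant rebalanced portfolio. They assumed that the average logarithmic return is strongly concave with constant $\delta$ and that the one-period logarithmic returns have gradients bounded by $K$.

We obtain this theorem from a single chain of inequalities, with no auxiliary lemma. Under the same assumptions, the ratio of the two wealths decreases, while the same ratio multiplied by $(n-1)^{K^2/(2\delta)}$ increases. The argument needs only Lipschitz continuity and quadratic decrease away from the current best portfolio. The exponent is already known in online learning, and our proof is a reduction of the one used there: it does without subgradients, duality and estimates of the distance between successive portfolios.

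KEYWORDS: constant rebalanced portfolios, universal portfolios, follow the leader, logarithmic regret

## 1 Introduction

This paper concerns an investor who has no statistical model of the stock market and wants to do nearly as well as the best fixed allocation chosen in hindsight. Cover [3] achieved this by averaging over all allocations. Gaivoronski and Stella [4] showed that, under conditions of curvature and boundedness, it is enough to hold the allocation that is best on past data. Our aim is a proof of their theorem with as few steps as possible.

Some notation is needed to state it. There are $m$ stocks, and $z^k\in\mathbb R^m$ is the vector of their positive *price relatives* in trading period $k$. A *portfolio* is a point of the simplex

$$X=\Big\{x\in\mathbb R^m:\ x_i\ge 0,\ \sum_{i=1}^m x_i=1\Big\}.$$

Norms are Euclidean, so any two portfolios are at distance at most $\sqrt2$. Put

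$$f^k(x)=\log (x^Tz^k),\qquad G^n(x)=\sum_{k=1}^n f^k(x),\qquad F^n(x)=\frac1nG^n(x). \tag{1}$$

An investor who holds $x^1,\dots,x^n$ multiplies the initial wealth by $\exp\sum_{k=1}^n f^k(x^k)$.

**Definition 1 (Best constant rebalanced portfolio, BCRP)**

*The BCRP $x_n^*$ for the first $n$ periods is a maximizer of $G^n$ on $X$. Its wealth is $S_n^*=\exp G^n(x_n^*)$.*

Let $S_n$ be the wealth obtained by holding $x_{k-1}^*$ in each period $k\ge2$. The main result of [4], Theorem 1 there, assumes that for some $\delta>0$ and $K<\infty$, all $n$ and all $x,y\in X$,

$$F^n(x)-F^n(y)\le\langle F^n_x(y),x-y\rangle-\frac\delta2\|x-y\|^2,\qquad \|f^n_x(x)\|\le K. \tag{2}$$

The subscript $x$ denotes a gradient or an arbitrary supergradient. The conclusion is that, for some $C>0$,

$$\frac1n\log S_n^*-\frac1n\log S_n\to0,\qquad S_n\ge C(n-1)^{-2K^2/\delta}S_n^*\quad(n\ge2). \tag{3}$$

The theorem is meant to cover general concave functions $f^k$ as well as those in (1), and our proof covers them too.

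Section 2 proves this theorem and then treats the two companion results of [4], on price relatives and on weighted portfolios. Section 3 tests the exponent on a market where the wealth can be computed exactly. Section 4 records a generalization and some remaining questions.

The same rule is known in online learning as *follow the leader* and goes back to Hannan [5]. The shortest proofs of bounds like (3) that we know are of two kinds.

The first kind applies strong concavity at two consecutive maximizers, adds the inequalities, and deduces that the maximizers are close. It then converts this distance into a loss of wealth. A separate induction, the "be the leader" lemma [7], makes the comparison with the BCRP. This is essentially the plan of [4]. See also [2, Section 3.2] and the compact version of Saha, Jain and Tewari [11, Theorem 6].

The second kind is the closest to ours. McMahan [9] telescopes the total loss by his Strong FTRL Lemma. He bounds each term by the squared norm of a subgradient through his Lemma 7, which rests on convex duality. Orabona [10] gives a related treatment. This route already yields the exponent $K^2/(2\delta)$, and the one-period quantity in (6) below is McMahan's.

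The difference lies in which curvature is used. That proof uses the curvature of $G^{n+1}$. The investor does not hold the maximizer of $G^{n+1}$, so a subgradient must be found at the portfolio held and then converted into a difference of values. We use the curvature of $G^n$, whose maximizer the investor does hold, and compare values directly. Playing quadratic growth against a Lipschitz perturbation is itself a standard device of perturbation analysis [1, Section 4.4].

Our claim is therefore limited. We remove steps and hypotheses from a known approach, and we offer neither a new principle nor a new rate. Compared with the second kind of proof specialized by hand to this problem, the saving is its convex analysis, which amounts to a few lines.

## 2 Successive constant rebalanced portfolios (SCRP)

**Definition 2 (Successive constant rebalanced portfolio [4])**

*The SCRP holds $x^1=(1/m,\dots,1/m)$ in the first period and $x^{n+1}=x_n^*$ in period $n+1$, for $n\ge1$. Its wealth, and its wealth relative to the BCRP, are*

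$$S_n=\exp\sum_{k=1}^nf^k(x^k),\qquad \rho_n=\frac{S_n}{S_n^*}.$$

In the following theorem the $f^k$ may be any real functions on $X$.

**Theorem 1** *Let $\delta>0$, $K>0$ and an integer $N\ge2$ be such that:*

*1. Quadratic decrease. For all $n\ge N$ and $x\in X$,*

$$G^n(x)-G^n(x_n^*)\le-\frac{n\delta}2\|x-x_n^*\|^2. \tag{4}$$

*2. Lipschitz continuity. For all $n$ and $x,y\in X$,*

$$f^n(x)-f^n(y)\le K\|x-y\|. \tag{5}$$

*Put $c=K^2/(2\delta)$. Then:*

*1. For $n\ge N$ the sequence $\rho_n$ is nonincreasing and the sequence $(n-1)^c\rho_n$ is nondecreasing.*

*2. We have $\frac1n\log\rho_n\to0$, and $S_n\ge C(n-1)^{-c}S_n^*$ for $n\ge N$, where $C=(N-1)^c\rho_N$.*

**Proof.**

Fix $n\ge N$ and let $y=x_n^*$. By definition, $\log S_{n+1}=\log S_n+f^{n+1}(y)$ and $\log S_n^*=G^n(y)$. Hence, by (4) and (5) with $d=\|x-y\|$,

$$
\begin{aligned}
\log\frac{\rho_n}{\rho_{n+1}}
&=\max_{x\in X}\Big\{G^n(x)-G^n(y)+f^{n+1}(x)-f^{n+1}(y)\Big\}\\
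&\le\max_{d\ge0}\Big\{-\frac{n\delta}2d^2+Kd\Big\}=\frac cn\le c\log\frac n{n-1}.
\end{aligned}\tag{6}
$$

Thus $(n-1)^c\rho_n\le n^c\rho_{n+1}$. The choice $x=y$ in the first maximum gives $\rho_{n+1}\le\rho_n$. Therefore $C(n-1)^{-c}\le\rho_n\le\rho_N$, which gives the second assertion. ◇

**Corollary 1 (Theorem 1 of [4])** *If the functions $f^n$ are concave and satisfy (2), then (3) holds, even with the exponent $K^2/(2\delta)$.*

**Proof.**

Take $y=x_n^*$ in (2). The linear term can be dropped: at a maximizer on $X$ the zero vector is a supergradient in the sense of [4], and an ordinary gradient makes the term nonpositive. This gives (4). Concavity gives $f^n(x)-f^n(y)\le\langle f^n_x(y),x-y\rangle\le K\|x-y\|$, which is (5). Apply Theorem 1 with $N=2$. ◇

This completes the proof of the main theorem. The constant can be made independent of the market, because (5) gives $C\ge\rho_N\ge e^{-\sqrt2KN}$. If (4) also holds for $n=1$, the bound $c/n$ in (6) gives $\rho_2\ge\rho_1e^{-c}$. This improves on the constant $\rho_1e^{-4c}$ produced by the proof in [4].

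We next turn to conditions on the price relatives, where the freedom to choose $N$ matters. For the functions (1) with $m\ge3$, the function $F^1$ is constant along some segment of $X$, so (2) fails at $n=1$. Moreover, the eigenvalue condition in Theorem 2 of [4] controls only large $n$. Theorem 1 requires nothing more.

**Theorem 2** *Let $f^k$ be given by (1), and assume that:*

*1. The smallest eigenvalues of the matrices*

$$A_n=\frac1n\sum_{k=1}^n\frac{z^k(z^k)^T}{\|z^k\|^2}$$

*satisfy $\liminf_n\lambda_{\min}(A_n)\ge\delta_0>0$.*

*2. There are constants with $0<z^-\le z_i^k\le z^+$ for all $i$ and $k$.*

*Then for every $\delta\in(0,\delta_0)$ the conditions of Theorem 1 hold with $K=\sqrt m\,z^+/z^-$ and some $N$.*

**Proof.**

Choose $N\ge2$ such that $\lambda_{\min}(A_n)\ge\delta$ for $n\ge N$. For $u\in X$ we have $0<u^Tz^k\le\|z^k\|$. So for $n\ge N$ and any vector $v$, the Hessian satisfies

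$$v^TG^n_{xx}(u)v=-\sum_{k=1}^n\frac{(v^Tz^k)^2}{(u^Tz^k)^2}\le-n\,v^TA_nv\le-n\delta\|v\|^2.$$

Taylor's formula at $x_n^*$ has a nonpositive linear term on $X$, and (4) follows. The gradient of $f^k$ at $u$ has norm $\|z^k\|/(u^Tz^k)\le K$, and (5) follows. ◇

The same chain (6) also handles the smoothed portfolio of [4].

**Definition 3 (Weighted successive constant rebalanced portfolio, WSCRP [4])**

*Let $\gamma\in(0,1)$ and let $x^k$ be the SCRP. The WSCRP holds $\tilde x^1=x^1$ and $\tilde x^{k+1}=\gamma\tilde x^k+(1-\gamma)x^{k+1}$. Its wealth is denoted by $\tilde S_n$.*

**Theorem 3** *Under the conditions of Theorem 1:*

*1. We have $\frac1n\log S_n^*-\frac1n\log\tilde S_n\to0$.*

*2. For some $\tilde C>0$ and all $n\ge N$,*

$$\tilde S_n\ge\tilde C\,(n-1)^{-c(1+\gamma)/(1-\gamma)}S_n^*.$$

**Proof.**

For $n\ge N$, apply (4) at time $n+1$ and then (6):

$$\frac{(n+1)\delta}2\|x_{n+1}^*-x_n^*\|^2\le G^{n+1}(x_{n+1}^*)-G^{n+1}(x_n^*)=\log\frac{\rho_n}{\rho_{n+1}}\le\frac cn.$$

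Hence $\|x_{n+1}^*-x_n^*\|\le\frac K{\delta n}\le\frac K\delta\log\frac n{n-1}$. Bounding each of the first $N$ moves of the SCRP by $\sqrt2$, we get

$$L_n:=\sum_{k=1}^{n-1}\|x^{k+1}-x^k\|\le\sqrt2N+\frac K\delta\log(n-1).$$

Let $u_k=\|\tilde x^k-x^k\|$. Then $u_1=0$ and

$$u_{k+1}=\gamma\|\tilde x^k-x^{k+1}\|\le\gamma u_k+\gamma\|x^{k+1}-x^k\|.$$

Summation gives $(1-\gamma)\sum_{k=1}^nu_k\le\gamma L_n$. By (5),

$$|\log\tilde S_n-\log S_n|\le K\sum_{k=1}^nu_k\le\frac\gamma{1-\gamma}\Big(\sqrt2KN+2c\log(n-1)\Big).$$

Both assertions now follow from Theorem 1. ◇

The exponent here is less than $K^2/(\delta(1-\gamma))$, compared with $5K^2/(\delta(1-\gamma))$ in Theorem 3 of [4].

## 3 An exact example with successive constant rebalanced portfolios

We check the exponent of Theorem 1 on an alternating market of a traditional kind (compare [8, Example 2.1]). Take $m=2$ and $0<\epsilon<1$. Let $z^k=(1+\epsilon,1-\epsilon)$ for odd $k$ and $z^k=(1-\epsilon,1+\epsilon)$ for even $k$.

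In the coordinate $s=\epsilon(x_1-x_2)\in[-\epsilon,\epsilon]$ we have $f^k=\log(1\pm s)$ and $|s-s'|=\sqrt2\,\epsilon\|x-x'\|$. The first derivative in $s$ has modulus at most $1/(1-\epsilon)$, and the second derivative is at most $-1/(1+\epsilon)^2$. So (4) and (5) hold with $N=2$ and

$$K=\frac{\sqrt2\,\epsilon}{1-\epsilon},\qquad\delta=\frac{2\epsilon^2}{(1+\epsilon)^2},\qquad c=\frac12\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2.$$

After $2j$ periods a constant portfolio has wealth $(1-s^2)^j$, so the best choice is $s=0$ and $S_{2j}^*=1$. After $2j-1$ periods its wealth is $(1+s)^j(1-s)^{j-1}$, which is largest at $s=\min\{\epsilon,1/(2j-1)\}$. The SCRP therefore breaks even in odd periods and loses in even ones:

$$\log\rho_{2j}=\sum_{i=1}^j\log\Big(1-\min\Big\{\epsilon,\frac1{2i-1}\Big\}\Big)=-\frac12\log j+O(1).$$

The true exponent is $1/2$ for every $\epsilon$, and $c\to1/2$ as $\epsilon\to0$. Consequently, $K^2/(2\delta)$ in Theorem 1 cannot be replaced by $\theta K^2/\delta$ with any $\theta<1/2$. This statement concerns the Lipschitz constant along $X$ in (5), which can be smaller than the bound on the full gradient in (2).

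## 4 General decision sets and directions for further research

The proof of Theorem 1 uses neither concavity nor the linear structure of $X$. It remains valid in any metric space on which the functions $G^n$ attain their maxima, with the distance in place of the norm. It also uses (5) only when $y$ is the portfolio actually held.

Two questions are not settled here:

- For bounded price relatives, the analysis of Hazan, Agarwal and Kale [6] gives a polynomial wealth ratio without any eigenvalue condition, with an exponent depending on $m$. It uses a determinant estimate. Is there a proof as short as (6)?
- The sliding-window portfolios of [4] both add and discard an observation in each period. Is there a monotone quantity that compares them with the best variable rebalanced portfolio?
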